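\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sch}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathfrak M}
\newcommand{\LL}{\mathcal L}

\title{Nonlinearity makes stochastic differential equations identifiable\\ from sparse, partial and noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a stochastic differential equation can be learned from equally spaced, noisy measurements of some of its coordinates. The drift is a stable linear map, with frequencies below the Nyquist limit, plus an arbitrary smooth and rapidly decaying vector field. Suppose that the linear part satisfies two Kalman rank conditions, as almost every linear part does even when one coordinate is measured. We prove that \emph{every} nonlinear model is then identifiable: among models of no larger dimension, the law of the measurements determines the entire drift, the diffusion matrix and the noise covariance, up to a linear change of the state. Both hypotheses are needed. A linear model with hidden coordinates is not identifiable, and if either rank condition fails, some nonlinear terms are invisible. The proof reads exponential moments of the data as controls which send the hidden state through the nonlinearity at high speed, and recovers X-ray transforms of the drift. We deduce that penalized maximum likelihood in a reproducing kernel Hilbert space is consistent from one partially observed trajectory. When the linear part is known, the coefficients of a finite kernel expansion can be estimated at rate $n^{-1/2}$.
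\end{abstract}

\section{Introduction.}
The state of a stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX(t)=b(X(t))\,dt+\sigma\,dW(t),\qquad X(t)\in\R^d,
\end{equation}
is seldom seen in full. More often one records $Y_j=GX(j\tau)+\varepsilon_j$, where the lag $\tau$ is not small, $\varepsilon_j$ is measurement noise, and the matrix $G$ may have a single row. Ganguly, Mitra and Zhou \cite{GMZ} propose to learn the whole function $b$ from such data. They minimize a penalized negative log-likelihood over a reproducing kernel Hilbert space (RKHS), and they prove convergence properties of an EM algorithm for this problem. Their theorems concern a fixed data set and do not relate the minimizer to the true drift. Their identifiability assumption is about the law of the latent path, and their experiments measure every coordinate. When $G$ has a kernel, the first question is whether the law of $Y$ determines $b$ at all.

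For linear drifts the answer is negative. The covariances of $Y$ have many Markovian realizations, and these are not related by changes of coordinates \cite{LP}. Much less is known for nonlinear drifts. The nonparametric low-frequency theory of \cite{GHR,Nickl} observes the whole state. Identifiability theorems for latent SDEs \cite{Hasan,Wang} assume an injective observation map, and the theory of translation hidden Markov models \cite{GLL} adds noise to the whole state. Delay embeddings \cite{Takens}, and a stochastic version proposed in \cite{Garcia}, describe the dynamics in delay coordinates under genericity hypotheses. The closest work we know is that of Browning et al.\ \cite{Browning}. They use moment equations to find identifiable parameter combinations in partially observed linear models, and in two-dimensional parametric models which are linear in the hidden variable.

We treat drifts $b(x)=Ax+h(x)$, where $A$ is stable and $h$ is any Schwartz vector field. Such a drift can agree with any given smooth vector field on any given ball, and $h$ can be any of the finite Gaussian kernel expansions computed in \cite{GMZ}. Our main results are Theorems \ref{th:main} and \ref{th:sharp}. The first says that if the linear part is \emph{minimal}, which means that two explicit matrices have rank $d$, then every model with $h\neq0$ is determined by the law of $Y$, up to a linear change of the state. There is no genericity, size or gradient condition on $h$, and no restriction on the dimension or on the noise level. The second shows that both hypotheses are necessary. Thus \emph{a minimal model with hidden coordinates is identifiable if and only if it is nonlinear}. Theorem \ref{th:cons} then proves consistency of the estimator of \cite{GMZ}, supplemented by a linear term and computed from the Euler likelihood. Theorem \ref{th:rate} gives Lipschitz stability and the rate $n^{-1/2}$ for finite expansions.

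The proof starts from linear combinations of the measurements which do not depend on the initial state of the linear model. These are the parity relations of fault detection \cite{CW}. By Girsanov's theorem, an exponential moment of such a combination is an expectation for a \emph{controlled} SDE. Minimality provides enough controls to send the hidden state far away, to let it forget its past, and to shoot it through the nonlinearity along any line. The leading term gives the curl of the nonlinearity and the next term gives its gradient part. This order of recovery is borrowed from high-velocity inverse scattering \cite{EW,Arians}. X-ray transforms were used for diffusions in \cite{AM}, with transition probabilities known at all small times. Finally, two different linear realizations of the same covariances pass through the origin under different controls, so any nonlinearity tells them apart.

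The results have limits. The drift must be linear at infinity and the diffusion matrix must be constant. The consistency theorem uses a tapered kernel and concerns the global minimizer, which EM need not find. We prove no rate over an infinite-dimensional class.

\medskip\noindent{\em Layout:} Section \ref{sec:frame} describes the models. Section \ref{sec:id} develops the identification procedure and proves the main theorems. Estimation is treated in Section \ref{sec:est}. The Appendix contains auxiliary results.

\medskip\noindent{\em Notations:} $\Sch$ is the Schwartz space of functions or vector fields on $\R^d$. The Euclidean norm is $|\cdot|$, and $\|\xi\|$ is the supremum norm of a path on the time interval under discussion. Positive constants $c,C$ may change from line to line. We often use that, for $g\in\Sch$ and $k\ge0$,
\begin{equation}\label{eq:peetre}
|g(m+\xi)|\le C_k(1+|\xi|)^k(1+|m|)^{-k},\qquad m,\xi\in\R^d.
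\end{equation}

\section{Mathematical Framework}\label{sec:frame}
Fix $\tau>0$. A \emph{model} of dimension $d$ is a tuple $\M=(A,a,h,G,\Sigma)$. Its latent process solves \eqref{eq:sde} with $b(x)=Ax+h(x)$ and $\sigma\sigma^\top=a$. Its generator is denoted by $\LL$.

\medskip\noindent{\em Observation Model}: The data are
\[
Y_j=GX(j\tau)+\varepsilon_j,\qquad j\ge1,
\]
where $G\in\R^{d_0\times d}$ and the $\varepsilon_j$ are i.i.d.\ $N(0,\Sigma)$, independent of $X$. All models are required to satisfy the following conditions.

\begin{assumption}\label{ass}
(a) $a$ is positive definite and $\Sigma$ is positive semidefinite. (b) Every eigenvalue $\lambda$ of $A$ satisfies $\operatorname{Re}\lambda<0$ and $|\operatorname{Im}\lambda|<\pi/\tau$. (c) $h\in\Sch$.
\end{assumption}

The bound on $\operatorname{Im}\lambda$ is the Nyquist condition. It involves only $A$, and it holds at every lag when $A$ has real spectrum. Some such condition is needed: adding a rotation of angular speed $2\pi/\tau$ to a rotation-invariant planar model does not change the sampled chain.

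Put $F=e^{\tau A}$. Let $P$ be the positive definite solution of
\[
AP+PA^\top+a=0,
\]
and let $\gamma=N(0,P)$. We write $X^0,Y^0$ for the stationary processes obtained when $h$ is replaced by $0$. By Lemma \ref{lem:erg}, $X$ is ergodic with an invariant law $\mu$. Its stationary version satisfies
\begin{equation}\label{eq:voc}
X(t)=X^0(t)+\int_{-\infty}^te^{A(t-s)}h(X(s))\,ds,
\end{equation}
and the integral is bounded by a constant. In particular $\mu$ has all exponential moments.

Two models are \emph{equivalent} if their stationary observation processes have the same law. By ergodicity this is so whenever their observation processes have the same law for some pair of initial distributions. They are \emph{isomorphic} if, for an invertible matrix $S$,
\[
A'=SAS^{-1},\quad a'=SaS^\top,\quad h'(Sx)=Sh(x),\quad G'S=G,\quad \Sigma'=\Sigma.
\]
Isomorphic models differ only by the change of state $X'=SX$, so they are equivalent.

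\begin{definition}
A model is \emph{minimal} if
\begin{equation}\label{eq:min}
\operatorname{rank}\big[G^\top,\,A^\top G^\top,\dots,(A^\top)^{d-1}G^\top\big]
=\operatorname{rank}\big[PG^\top,\,APG^\top,\dots,A^{d-1}PG^\top\big]=d.
\end{equation}
\end{definition}

These are Kalman's observability conditions for the linear model and for its time reversal. They express minimality in the sense of linear stochastic realization theory \cite{LP}. For given $a$ and $G\ne0$, they hold for an open set of admissible $A$ of full measure. Indeed, the minors are rational in $A$, so one example suffices. In coordinates with $a=I$, take a symmetric $A$ with distinct eigenvalues and no eigenvector in $\ker G$.

By Assumption \ref{ass}(b), $\tau A$ is the principal logarithm of $F$, hence a polynomial in $F$. So \eqref{eq:min} is unchanged when $A$ is replaced by $F$.

\section{Identification procedure}\label{sec:id}
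Throughout this section and the next, $d\ge2$.

\subsection{Reduction to a common linear part}
\begin{lemma}\label{lem:lin}
Let $\M$ be minimal and let $\M'$ be an equivalent model of dimension $d'\le d$. Then $d'=d$ and $\Sigma'=\Sigma$. Moreover, $\M'$ is isomorphic to a model with
\begin{equation}\label{eq:common}
A'=A,\qquad G'=G,\qquad P'G^\top=PG^\top .
\end{equation}
This model is minimal, and its process $Y^0$ has the same law as that of $\M$.
\end{lemma}

\begin{proof}
By \eqref{eq:voc}, for each finite sequence $(\theta_j)$ and as $R\to\infty$,
\[
\log\E\exp\Big(R\sum_j\theta_j\cdot Y_j\Big)=\frac{R^2}2\operatorname{Var}\Big(\sum_j\theta_j\cdot Y_j^0\Big)+O(R).
\]
So the covariances of $Y^0$, namely $GPG^\top+\Sigma$ and $GF^jPG^\top$ for $j\ge1$, agree in the two models.

We use Kalman's theorem \cite{Kalman}. If $(F,B,G)$ is controllable and observable of dimension $d$, and a triple of dimension $d'\le d$ has $G'F'^jB'=GF^jB$ for all $j\ge0$, then $d'=d$ and $(F',B',G')=(SFS^{-1},SB,GS^{-1})$ for some invertible $S$. Apply it with $B=FPG^\top$, and change the state of $\M'$ by $S^{-1}$. Then $F'=F$, $G'=G$ and $P'G^\top=PG^\top$. Taking principal logarithms gives $A'=A$, and the covariance at lag zero gives $\Sigma'=\Sigma$.
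\end{proof}

It remains to compare $(a,h)$ with $(a',h')$. Note that $a'=a$ if and only if $P'=P$.

\subsection{Exponential moments as controls}
\begin{definition}
A \emph{program} on $[0,T]$, where $T\in\tau\mathbb N$, consists of vectors $\theta_1,\dots,\theta_{T/\tau}\in\R^{d_0}$ and a right-continuous path $z=(f,p)$ in $\R^d\times\R^d$ such that
\begin{itemize}
\item[(i)] $\dot f=Af$ and $\dot p=-A^\top p$ between sampling times;
\item[(ii)] at time $j\tau$ the path jumps by $(PG^\top\theta_j,\,-G^\top\theta_j)$;
\item[(iii)] $p(0)=p(T)=0$.
\end{itemize}
Its \emph{mean path} is $m=f+Pp$.
\end{definition}

The programs on $[0,T]$ form a finite-dimensional vector space. The jumps cancel in $m$, so $m$ is continuous, and the equation for $P$ gives
\begin{equation}\label{eq:m}
\dot m=Am+ap.
\end{equation}
Two models related by \eqref{eq:common} have the same programs. Their mean paths, $f+Pp$ and $f+P'p$, may differ.

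\begin{lemma}\label{lem:steer}
In a minimal model, a path obeying (i) and (ii) can be steered from any point of $\R^{2d}$ at time $j\tau$ to any point at time $(j+2d)\tau$, by a choice of $\theta_{j+1},\dots,\theta_{j+2d}$.
\end{lemma}

\begin{proof}
The one-step matrix is $\operatorname{diag}(F,F^{-\top})$. The pairs $(F,PG^\top)$ and $(F^{-\top},G^\top)$ are controllable by minimality. The spectra of $F$ and $F^{-\top}$ lie on opposite sides of the unit circle, so each left eigenvector of the one-step matrix belongs to one block. It therefore does not annihilate the input matrix. This is the Hautus criterion for controllability.
\end{proof}

Given a program $z$, let $\xi$ solve
\begin{equation}\label{eq:xi}
d\xi=\big(A\xi+h(m+\xi)\big)dt+\sigma\,dW .
\end{equation}
By \eqref{eq:m}, the process $X^z=m+\xi$ solves \eqref{eq:sde} with the additional drift $ap(t)$. Define
\[
\Phi_z(x)=\E\Big[\exp\Big(\int_0^Tp\cdot h(X^z)\,dt\Big)\,\Big|\,\xi(0)=x\Big].
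\]
Put $\Xi=1+|\xi(0)|+\|W\|$. Since $h$ is bounded, $\|\xi\|\le C\Xi$, with $C$ independent of the program.

\begin{lemma}\label{lem:tilt}
(i) If $z(0)=0$, then
\[
\Psi(z):=\frac{\E\exp(\sum_j\theta_j\cdot Y_j)}{\E\exp(\sum_j\theta_j\cdot Y^0_j)}=\int\Phi_z\,d\mu .
\]
(ii) For each vector field $g\in\Sch$ and each $T$ there is a constant $C$ such that, for all programs on $[0,T]$,
\begin{equation}\label{eq:bound}
\Big|\int_0^Tp\cdot g(X^z)\,dt\Big|\le C\Xi .
\end{equation}
In particular $\Phi_z(x)\le Ce^{C|x|}$, uniformly over these programs.
\end{lemma}

\begin{proof}
(i) Apply the product rule to $p\cdot X$ and use $p(0)=p(T)=0$. This gives
\[
\sum_j\theta_j\cdot GX(j\tau)=\int_0^Tp\cdot h(X)\,dt+\int_0^Tp\cdot\sigma\,dW .
\]
The density $\exp(\int p\cdot\sigma\,dW-\frac12\int p\cdot ap\,dt)$ adds the drift $ap$ to $X$, and $m(0)=0$. The remaining factor $\exp(\frac12\int p\cdot ap\,dt+\frac12\sum\theta_j\cdot\Sigma\theta_j)$ is the denominator of $\Psi$.

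(ii) Write $p=a^{-1}(\dot m-Am)$. By \eqref{eq:peetre}, $|m|\,|g(m+\xi)|\le C(1+\|\xi\|)$, which takes care of $Am$.

On each sampling interval, each coordinate $\dot m_i$ solves one fixed scalar linear differential equation with constant coefficients. Its nonzero solutions have a uniformly bounded number of zeros on $[0,\tau]$. Otherwise, by compactness and Rolle's theorem, a normalized solution would vanish at some point to the order of the equation. So $[0,T]$ splits into a bounded number of intervals on which $m_i$ is monotone. On each of them,
\[
\int|\dot m_i|\,|g(m+\xi)|\,dt\le C\int_{\R}\big(1+(|y|-\|\xi\|)_+\big)^{-2}dy=2C(1+\|\xi\|).\qedhere
\]
\end{proof}

\subsection*{Theoretical Analysis}
Assume that the model is minimal. Let $\V$ be the space of programs on $[0,T_0]$, where $T_0=8d\tau$. For $u\in\V$ we write $f_u,p_u,m_u$ for its components and its mean path, and we define
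\[
\Gamma_h(u)=\int\Phi_u\,d\gamma .
\]
This quantity does not involve the invariant law $\mu$. The next proposition recovers it from the data for large programs.

\begin{proposition}\label{prop:rec}
Let $v,w\in\V$ with $f_v(0)\neq0$. For large $R$ there are programs $z_R^0,z_R^1$, starting at $0$ and depending on the model only through $A$, $G$ and $PG^\top$, such that
\[
\Psi(z_R^1)/\Psi(z_R^0)=\Gamma_h(Rv+w)+O(R^{-2}).
\]
\end{proposition}

\begin{proof}
Put $u=Rv+w$. Take $L=\lceil K\log R\rceil$, with $K$ so large that $\|F^L\|\le R^{-4}$ for large $R$. Let $T_1=2d\tau$ and $T_2=T_1+L\tau$. By Lemma \ref{lem:steer} there is a program $z^0_R$ on $[0,T_1]$ going from $0$ to $(F^{-L}f_u(0),0)$. Continue it without jumps until $T_2$, when it reaches $(f_u(0),0)$, and then run $u$. This defines $z_R^1$.

Let $\xi(0)\sim\mu$, and define a finite measure by
\[
\nu(D)=\E\Big[\exp\Big(\int_0^{T_1}p\cdot h(m+\xi)\,dt\Big);\ \xi(T_1)\in D\Big].
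\]
By \eqref{eq:bound}, $\nu(\R^d)$ is bounded away from $0$ and each exponential moment of $\nu$ is bounded, uniformly in $R$. Let $Q(x,\cdot)$ be the law of $\xi(T_2)$ given $\xi(T_1)=x$. Since $p=0$ on $[T_1,T_2]$, the Markov property gives
\begin{equation}\label{eq:factor}
\Psi(z_R^0)=\nu(\R^d),\qquad \Psi(z^1_R)=\int Q\Phi_u\,d\nu .
\end{equation}

On $[T_1,T_2]$ we have $f_u(0)=e^{A(T_2-t)}m(t)$, and so $|m(t)|\ge cR$. Also $\xi(t)$ is the sum of $e^{A(t-T_1)}x$, a bounded term, and a centered Gaussian vector with covariance at most $P$. By \eqref{eq:peetre} with $k=5$, for any $g\in\Sch$,
\begin{equation}\label{eq:flight}
\E\Big[\int_{T_1}^{T_2}|g(m+\xi)|^2dt\,\Big|\,\xi(T_1)=x\Big]\le CR^{-8}(1+|x|)^{10}.
\end{equation}
Take $g=h$. Girsanov's theorem and Pinsker's inequality show that $Q(x,\cdot)$ is within $CR^{-4}(1+|x|)^5$ of $N(F^Lx,\,P-F^LP(F^L)^\top)$ in total variation. This Gaussian law is within $CR^{-4}(1+|x|)$ of $\gamma$. By the Cauchy--Schwarz inequality, every function with $|\Phi(x)|\le Ce^{C|x|}$ satisfies
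\begin{equation}\label{eq:forget}
\Big|Q\Phi(x)-\int\Phi\,d\gamma\Big|\le C'R^{-2}e^{C'|x|}.
\end{equation}
Apply this to $\Phi_u$ in \eqref{eq:factor}.
\end{proof}

We now choose programs whose mean path crosses the origin exactly once. Let $t_*=(4d+\frac12)\tau$ and
\[
\V_*=\{v\in\V:\ m_v(t_*)=0\}.
\]

\begin{lemma}\label{lem:gp}
(i) For almost every $v\in\V_*$, the only zero of $m_v$ on $[0,T_0]$ is $t_*$, and $\omega_v:=\dot m_v(t_*)=ap_v(t_*)$ is nonzero. The maps $v\mapsto\omega_v$ on $\V_*$ and $w\mapsto m_w(t_*)$ on $\V$ are onto $\R^d$.

(ii) Let $P'\ne P$ be symmetric with $P'G^\top=PG^\top$. For almost every $v\in\V_*$, the path $f_v+P'p_v$ has no zero on $[0,T_0]$.
\end{lemma}

\begin{proof}
Allow $P'=P$ as well, and define $K(t):\V_*\to\R^d$ by $K(t)v=f_v(t)+P'p_v(t)$. This linear map is Lipschitz in $t$, because the jumps cancel. We bound its rank using Lemma \ref{lem:steer}.

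For $t\le2d\tau$, start from an arbitrary $(f(0),0)$, use only the jumps $2d+1,\dots,4d$, and steer to $0$. Then $K(t)v=e^{At}f(0)$, so $K(t)$ is onto. For $t\ge6d\tau$, start from $0$, use only the jumps $4d+1,\dots,6d$, and steer to an arbitrary point $(f,0)$. Again $K(t)$ is onto.

For $2d\tau\le t\le6d\tau$, use only the first $2d$ and the last $2d$ jumps. The value $z(t_*)$ can then be prescribed freely, which proves the two surjectivity statements. Take $z(t_*)=(-Pp_*,p_*)$ with $p_*$ arbitrary, and put $s=t-t_*$. Then $p(t)=e^{-A^\top s}p_*$ is arbitrary too, and
\[
K(t)v=D(s)p(t),\qquad D(s)=P'-e^{As}Pe^{A^\top s}.
\]
The derivative $\dot D(s)=e^{As}ae^{A^\top s}$ is positive definite. The ordered eigenvalues of $D(s)$ are therefore strictly increasing, and $D(s)$ is singular for at most $d$ values of $s$. Moreover, the trace of $GD(s)G^\top$ is strictly increasing and vanishes at $0$. So $D(s)\ne0$ for $s\neq0$, while $D(0)=P'-P$.

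Thus $K(t)$ has rank $d$ outside a finite set of times, and it is nonzero unless $t=t_*$ and $P'=P$. Each exceptional time with $K(t)\ne0$ excludes a proper subspace of $\V_*$. Near a time of rank $d$, solve $K(t)v=0$ for $d$ coordinates of $v$. This represents the union of the kernels as a locally Lipschitz image of a set of dimension $\dim\V_*-d+1<\dim\V_*$, so that union is null. Countably many such neighborhoods suffice.
\end{proof}

For a vector field $g\in\Sch$, a function $U\in\Sch$ and $\omega\neq0$, define the X-ray transforms
\[
I_g(x,\omega)=\int_\R a^{-1}\omega\cdot g(x+s\omega)\,ds,\qquad
J_U(x,\omega)=\int_\R U(x+s\omega)\,ds .
\]
For fixed $\omega$ they are bounded and continuous in $x$. Convolution with $\gamma$ is injective on such functions, since the Fourier transform of $\gamma$ has no zeros.

\begin{proposition}\label{prop:scat}
(i) If $v,w\in\V$ and $m_v$ has no zero, then $\Gamma_h(Rv+w)=1+O(R^{-2})$.

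(ii) Let $h,\tilde h\in\Sch$, with the same $A,a,G$. Suppose that
\[
\Gamma_{\tilde h}(Rv+w)-\Gamma_h(Rv+w)=o(R^{-1})
\]
for almost every $v\in\V_*$ and every $w\in\V$. Then $\tilde h=h$.
\end{proposition}

\begin{proof}
Let $u=Rv+w$ and $\xi(0)\sim\gamma$, and put $H_R=\int_0^{T_0}p_u\cdot h(X^u)\,dt$. Then $\Gamma_h(u)=\E e^{H_R}$, and $|H_R|\le C\Xi$ by \eqref{eq:bound}. The variable $\Xi$ does not depend on $R$ and has all exponential moments.

(i) Here $|m_u|\ge cR$ and $|p_u|\le CR$. By \eqref{eq:peetre}, $|H_R|\le C\Xi^3R^{-2}$. Now use $|e^{H_R}-1|\le|H_R|e^{|H_R|}$.

(ii) \emph{Passage through the origin.} Take $v$ as in Lemma \ref{lem:gp}(i), and put $\omega=\omega_v$ and $y=m_w(t_*)$. Then $|m_v(t)|\ge c|t-t_*|$. So for $g\in\Sch$,
\begin{equation}\label{eq:dom}
|g(X^u(t))|\le C\Xi^2(1+R|t-t_*|)^{-2}.
\end{equation}
In particular $\int|h(X^u)|\,dt\le C\Xi^2/R$. Hence $\xi$ converges uniformly to the solution $\xi^0$ of the linear equation with the same initial value and noise. This process is stationary with law $\gamma$. Put $\eta=y+\xi^0(t_*)$. For each fixed $s$,
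\[
X^u(t_*+s/R)\to\eta+s\omega,\qquad R^{-1}p_u(t_*+s/R)\to a^{-1}\omega .
\]
Substituting $t=t_*+s/R$ and using \eqref{eq:dom}, we obtain almost surely
\begin{equation}\label{eq:lim}
\int_0^{T_0}p_u\cdot g(X^u)\,dt\to I_g(\eta,\omega),\qquad
R\int_0^{T_0}U(X^u)\,dt\to J_U(\eta,\omega).
\end{equation}

\emph{The curl.} By dominated convergence,
\[
\Gamma_h(Rv+w)\to\int\exp I_h(y+x,\omega)\,\gamma(dx).
\]
The same holds for $\tilde h$, and the two limits agree. Since $y$ is arbitrary, $I_h(\cdot,\omega)=I_{\tilde h}(\cdot,\omega)$. By Lemma \ref{lem:gp}(i) this holds for a dense set of $\omega$. Lemma \ref{lem:xray} gives $\tilde h=h+a\nabla\varphi$ with $\varphi\in\Sch$.

\emph{The gradient part.} Let $\LL$ be the generator with drift $Ax+h(x)$, and put
\[
U=\LL\varphi+\tfrac12\nabla\varphi\cdot a\nabla\varphi=e^{-\varphi}\LL e^{\varphi}\in\Sch .
\]
Replacing $h$ by $\tilde h$ in \eqref{eq:xi} introduces the density $\exp(\int\nabla\varphi\cdot\sigma\,dW-\frac12\int\nabla\varphi\cdot a\nabla\varphi\,dt)$, evaluated along $X^u$. It also adds $\int p_u\cdot a\nabla\varphi\,dt$ to $H_R$. By It\^o's formula,
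\begin{equation}\label{eq:ito}
\int_0^{T_0}\!\nabla\varphi\cdot\sigma\,dW+\int_0^{T_0}\!p_u\cdot a\nabla\varphi\,dt
=\varphi(X^u(T_0))-\varphi(X^u(0))-\int_0^{T_0}\!\LL\varphi(X^u)\,dt .
\end{equation}
Therefore $\Gamma_{\tilde h}(u)=\E e^{H_R+B_R}$, where
\[
B_R=\varphi(X^u(T_0))-\varphi(X^u(0))-\int_0^{T_0}U(X^u)\,dt .
\]
The variables $B_R$ are uniformly bounded. By \eqref{eq:dom}, the two boundary terms are at most $C\Xi^2R^{-2}$ in absolute value, and $|RB_R|\le C\Xi^2$. So \eqref{eq:lim} and dominated convergence give
\[
R\big(\Gamma_{\tilde h}(u)-\Gamma_h(u)\big)\to-\int e^{I_h(y+x,\omega)}J_U(y+x,\omega)\,\gamma(dx).
\]
The limit is zero for every $y$. Hence $J_U(\cdot,\omega)=0$ for a dense set of $\omega$, and $U=0$ by Lemma \ref{lem:xray}. Thus $\LL e^\varphi=0$, and $e^\varphi\to1$ at infinity. The strong maximum principle gives $\varphi=0$.
\end{proof}

We can now prove the main theorem.

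\begin{theorem}\label{th:main}
Let $\M$ be a minimal model of dimension $d\ge2$, and let $\M'$ be an equivalent model of dimension at most $d$.
\begin{itemize}
\item[(i)] If $h\ne0$, then $\M'$ is isomorphic to $\M$.
\item[(ii)] If $h=0$, then $h'=0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lin} we may assume \eqref{eq:common} and $\Sigma'=\Sigma$. The two models then have the same programs and the same function $\Psi$. Write $\Gamma'$ for the function $\Gamma$ of $\M'$, which is built from $a',P',h'$. For almost every $v\in\V_*$ we have $f_v(0)=m_v(0)\ne0$. Proposition \ref{prop:rec}, applied to both models, gives for such $v$ and every $w\in\V$
\begin{equation}\label{eq:compare}
\Gamma_h(Rv+w)=\Gamma'(Rv+w)+O(R^{-2}).
\end{equation}

Suppose that $P'=P$. Then $a'=a$ and $\Gamma'=\Gamma_{h'}$. Proposition \ref{prop:scat}(ii) gives $h'=h$, so the models coincide.

Suppose that $P'\neq P$. By Lemma \ref{lem:gp}(ii), for almost every $v\in\V_*$ the mean path of $v$ in $\M'$ has no zero. Proposition \ref{prop:scat}(i), applied to $\M'$, shows that the right side of \eqref{eq:compare} is $1+O(R^{-2})$. Since $\Gamma_0\equiv1$, Proposition \ref{prop:scat}(ii) with $\tilde h=0$ gives $h=0$. The model $\M'$ is also minimal, so exchanging the roles gives $h'=0$. Both assertions follow.
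\end{proof}

In \cite{GMZ} the quantities $\sigma$, $G$ and $\Sigma$ are known. Let
\[
\mathcal G=\{S:\ GS=G,\ SaS^\top=a\}.
\]
When $a=I$ and $G$ selects coordinates, $\mathcal G$ is the orthogonal group of the hidden coordinates.

\begin{corollary}\label{cor:known}
Consider a minimal model with $a$ and $G$ known. If $h\ne0$, the law of $Y$ determines $b$ up to the replacement of $b(x)$ by $Sb(S^{-1}x)$ with $S\in\mathcal G$. If $A$ is also known, it determines every $h\in\Sch$ exactly.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main}. If $SA=AS$ and $GS=G$, then $GA^jS=GA^j$ for all $j$, so $S=I$ by \eqref{eq:min}.
\end{proof}

The next theorem shows that neither nonlinearity nor minimality can be dropped.

\begin{theorem}\label{th:sharp}
Let $\M=(A,a,0,G,\Sigma)$ be a linear model.
\begin{itemize}
\item[(i)] If $\M$ is minimal and $\ker G\ne\{0\}$, there is a continuum of pairwise non-isomorphic linear models of dimension $d$ equivalent to it.
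\item[(ii)] If $\M$ is not minimal, there is a nonzero $h\in C_c^\infty$ such that $(A,a,h,G,\Sigma)$ is equivalent to $\M$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) This is classical \cite{LP}. Take $0\ne e\in\ker G$, and put $P'=P+\epsilon ee^\top$ and $a'=-AP'-P'A^\top$. For small $\epsilon$, $a'$ is positive definite and the covariances of $Y$ are unchanged. An isomorphism between two of these models must be the identity, as in Corollary \ref{cor:known}. Distinct values of $\epsilon$ give distinct $a'$.

(ii) If the first rank in \eqref{eq:min} is less than $d$, there is a nonzero $A$-invariant subspace $\mathcal N\subset\ker G$. By \eqref{eq:voc}, $GX=GX^0$ for every $h$ with values in $\mathcal N$.

Suppose that the second rank is less than $d$, and let $\mathcal R$ be the column space of that matrix. The time reversal of $X^0$ has drift matrix $\tilde A=PA^\top P^{-1}$. The subspace $\mathcal N=P\mathcal R^\perp$ is nonzero, $\tilde A$-invariant and contained in $\ker G$. Write $\gamma$ also for its density, and let
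\[
\mathcal F\chi=\tfrac12\operatorname{div}(a\nabla\chi)-\operatorname{div}(\chi\tilde Ax),
\]
so that $\mathcal F\gamma=0$. Choose $0\ne e\in\mathcal N$ and a nonzero $\chi\in C^\infty_c$ so small that $\pi=\gamma+e\cdot\nabla\chi$ is positive. Direct differentiation gives
\[
\mathcal F(e\cdot\nabla\chi)=\operatorname{div}\big(e\,\mathcal F\chi+\chi\tilde Ae\big).
\]
Put $\tilde h=(e\,\mathcal F\chi+\chi\tilde Ae)/\pi$. Then $\mathcal F\pi=\operatorname{div}(\pi\tilde h)$, so $\pi$ is the invariant density of the diffusion $\tilde X$ with drift $\tilde Ax+\tilde h(x)$. Since $\tilde h$ takes values in $\mathcal N$, the first case shows that the stationary process $G\tilde X$ has the law of the time reversal of $GX^0$.

The time reversal of $\tilde X$ is the diffusion with the same matrix $a$ and with drift \cite{HP}
\[
-\tilde Ax-\tilde h+a\nabla\log\pi=Ax+h,\qquad h=a\nabla\log(\pi/\gamma)-\tilde h\in C_c^\infty .
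\]
This model is therefore equivalent to $\M$. Its invariant density is $\pi\neq\gamma$, so $h\ne0$.
\end{proof}

\section{Estimation procedure}\label{sec:est}
Assume now that $a$, $G$ and $\Sigma$ are known, that $\Sigma$ is positive definite, and that $X(0)=x_0$ is known. We observe $Y_1,\dots,Y_n$ from one trajectory.

\subsection{Penalized likelihood on an RKHS}
Let $\mathcal K$ be a compact set of matrices satisfying Assumption \ref{ass}(b). Let $\HH$ be an RKHS of vector fields which embeds continuously in $\Sch$. An example is given by the kernel
\[
\kappa(x,x')=\exp\big(-|x-x'|^2/c-\epsilon|x|^2-\epsilon|x'|^2\big)I_d,\qquad c,\epsilon>0 .
\]
Its sections are multiples of Gaussian bumps of a common width and with arbitrary centers, so they span all finite Gaussian kernel expansions of that width.

We identify $b$ with $(A,h)\in\mathcal K\times\HH$. Let $q_b$ be the density of $(Y_1,\dots,Y_n)$ when $X$ is replaced by its Euler chain with step $\Delta_n$, where $\tau/\Delta_n$ is an integer. Write $\PP_b,\E_b$ for this discretized model. As in \cite{GMZ}, let $\hat b_n=(\hat A_n,\hat h_n)$ be a measurable minimizer of
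\[
-\log q_b(Y_1,\dots,Y_n)+\lambda_n\|h\|_\HH^2\quad\text{over }\mathcal K\times\HH .
\]
The data come from the SDE itself, with drift $b_0=(A_0,h_0)\in\mathcal K\times\HH$. Their law is $\PP_*$ and their density is $q_*$. Distances between drifts are measured in the Hilbert space $\mathcal E=\R^{d\times d}\times H^s(\R^d;\R^d)$, with $s>d/2$ fixed. Convergence in $\mathcal E$ implies uniform convergence of the nonlinear parts.

\begin{theorem}\label{th:cons}
Suppose that the true model is minimal. Let $\lambda_n\ge n^{\rho}$ for some $\rho>0$, $\lambda_n=o(n)$ and $n\Delta_n=o(\lambda_n)$. If $h_0\ne0$, then
\[
\inf_{S\in\mathcal G}\big\|\hat b_n-Sb_0(S^{-1}\,\cdot\,)\big\|_{\mathcal E}\to0\quad\text{in $\PP_*$-probability}.
\]
If $\mathcal K=\{A_0\}$, then $\|\hat b_n-b_0\|_{\mathcal E}\to0$ in probability, for every $h_0\in\HH$.
\end{theorem}

\begin{proof}
We combine Corollary \ref{cor:known} with exponentially powerful tests, following the strategy of \cite{DMOV}.

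\emph{Discretization.} Let $\lfloor t\rfloor$ be the last Euler grid point before $t$. By Girsanov's theorem and data processing, the relative entropy of $q_*$ with respect to $q_{b_0}$ is at most
\[
C\,\E_*\int_0^{n\tau}|b_0(X(t))-b_0(X(\lfloor t\rfloor))|^2dt\le Cn\Delta_n .
\]
Hence $\E_*\log_+(q_*/q_{b_0})\le Cn\Delta_n+1$, and the event $\Omega_n=\{q_{b_0}\ge e^{-\lambda_n}q_*\}$ has probability tending to one. Put $r_0^2=2(\|h_0\|^2_\HH+1)$. On $\Omega_n$, comparison of the criterion at $\hat b_n$ and at $b_0$ gives
\begin{equation}\label{eq:basic}
q_{\hat b_n}\ge q_*\exp\big(\lambda_n(\|\hat h_n\|_\HH^2-r_0^2/2)\big).
\end{equation}

\emph{A bound on the norm.} The unit ball of $\HH$ is bounded in $\Sch$. Truncating Hermite expansions at degree $N$ therefore produces an error $O(N^{-k})$ in $H^s$, for every $k$. It follows that for every $\epsilon>0$, $r\ge1$ and $\delta\le1$, the set $\mathcal K\times\{\|h\|_\HH\le r\}$ is covered by $\exp(C_\epsilon(r/\delta)^\epsilon)$ balls of $\mathcal E$ of radius $\delta$ centered in it.

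Take $\delta=n^{-1/2}$ and $\epsilon=\rho/2$. By \eqref{eq:basic}, Markov's inequality and Lemma \ref{lem:bracket}(i) with $D$ the whole space, for $r\ge r_0$,
\[
\PP_*\big(\Omega_n,\ r\le\|\hat h_n\|_\HH<2r\big)\le e^{-\lambda_nr^2/2}\int\sup_{A\in\mathcal K,\ \|h\|_\HH\le2r}q_b\,dy\le\exp\big(-\lambda_nr^2/2+Cr^2n^{\rho/2}\big).
\]
Summing over $r=2^kr_0$ shows that $\|\hat h_n\|_\HH<r_0$ with probability tending to one.

\emph{Tests.} Fix $\eta>0$. Let $\mathcal C$ be the set of $b$ with $\|h\|_\HH\le r_0$ for which the distance in the statement is at least $\eta$. It is compact in $\mathcal E$. By Corollary \ref{cor:known}, no $b\in\mathcal C$ is equivalent to $b_0$. So for each $b\in\mathcal C$, some bounded Lipschitz function of finitely many consecutive observations has different stationary means under $b$ and $b_0$.

Let $D_b$ be the event that the empirical average of this function is closer to its mean under $b_0$ than to its mean under $b$. By Lemma \ref{lem:bracket}(ii), $\PP_*(D_b)\to1$ and $\PP_b(D_b)\le e^{-c_bn}$ for large $n$. By Lemma \ref{lem:bracket}(i), there is $\delta_b>0$ such that, for large $n$,
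\[
\int_{D_b}\sup_{\|\tilde b-b\|_{\mathcal E}\le\delta_b}q_{\tilde b}\,dy\le2e^{-c_bn/4}.
\]
Cover $\mathcal C$ by finitely many of these balls. By \eqref{eq:basic}, for some $c>0$,
\[
\PP_*(\hat b_n\in\mathcal C)\le o(1)+C\exp(\lambda_nr_0^2/2-cn)\to0 .\qedhere
\]
\end{proof}

\subsection{Finite kernel expansions}
Although the identification proof uses large controls, finitely many fixed moments give stable recovery in a finite-dimensional family. Suppose that $A$ is known and the model is minimal. Let $h_\beta=\sum_{i=1}^N\beta_ig_i$, with linearly independent $g_i\in\Sch$, and let $\beta$ range over a compact set $\mathcal B\subset\R^N$.

\begin{theorem}\label{th:rate}
There are finitely many programs $z_1,\dots,z_k$ starting at $0$, and a constant $C$, such that
\begin{equation}\label{eq:lip}
|\beta-\beta'|\le C\sum_{i=1}^k|\Psi_\beta(z_i)-\Psi_{\beta'}(z_i)|,\qquad\beta,\beta'\in\mathcal B .
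\end{equation}
Let $\hat\Psi_n(z_i)$ be obtained by replacing the numerator of $\Psi(z_i)$ by its time average along the data. Any minimizer $\hat\beta_n\in\mathcal B$ of $\sum_i|\hat\Psi_n(z_i)-\Psi_\beta(z_i)|$ has mean squared error $O(1/n)$, for every true $\beta\in\mathcal B$.
\end{theorem}

\begin{proof}
By Girsanov's theorem and Lemma \ref{lem:erg}, $\Psi_\beta(z)$ is continuously differentiable in $\beta$. In this proof, a dot denotes the derivative at $h=h_\beta$ in a direction $g$ of the span. We first show that $g=0$ if $\dot\Psi(z)=0$ for every program starting at $0$.

Take $u=Rv+w$, with $v$ as in Lemma \ref{lem:gp}(i). In the notation of Proposition \ref{prop:scat},
\begin{equation}\label{eq:dphi}
\dot\Phi_u(x)=\E\Big[e^{H_R}\Big(\int_0^{T_0}p_u\cdot g(X^u)\,dt+\int_0^{T_0}\sigma^{-1}g(X^u)\cdot dW\Big)\Big|\,\xi(0)=x\Big].
\end{equation}
By \eqref{eq:bound}, $|\dot\Phi_u(x)|\le Ce^{C|x|}$. Differentiating \eqref{eq:factor} gives
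\[
\dot\nu(\R^d)=0,\qquad\int Q\Phi_u\,d\dot\nu+\int\dot Q\Phi_u\,d\nu+\int Q\dot\Phi_u\,d\nu=0 .
\]
The signed measure $\dot\nu$ comes from $\dot\mu$ and from a term like \eqref{eq:dphi} on $[0,T_1]$. By Lemma \ref{lem:erg} and \eqref{eq:bound}, the exponential moments of $|\dot\nu|$ are bounded in $R$. So the first integral is $O(R^{-2})$ by \eqref{eq:forget}.

Next, $\dot Q\Phi_u(x)$ is the conditional expectation of $\Phi_u(\xi(T_2))\int_{T_1}^{T_2}\sigma^{-1}g(m+\xi)\cdot dW$. So the second integral is $O(R^{-2})$ by \eqref{eq:flight}. By \eqref{eq:forget}, the third integral is $\nu(\R^d)\dot\Gamma(u)+O(R^{-2})$. Hence $\dot\Gamma(u)=O(R^{-2})$.

With $\xi(0)\sim\gamma$, the stochastic integral in \eqref{eq:dphi} tends to $0$ in $L^2$ by \eqref{eq:dom}. So \eqref{eq:lim} gives
\[
\int (e^{I_h}I_g)(y+x,\omega)\,\gamma(dx)=0
\]
for all $y$ and a dense set of $\omega$. Thus $I_g=0$, and $g=a\nabla\varphi$ with $\varphi\in\Sch$ by Lemma \ref{lem:xray}. Insert \eqref{eq:ito} in \eqref{eq:dphi}. Then \eqref{eq:dom} and \eqref{eq:lim} give
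\[
R\,\dot\Gamma(u)\to-\int(e^{I_h}J_{\LL\varphi})(y+x,\omega)\,\gamma(dx).
\]
The limit vanishes, so $\LL\varphi=0$. The maximum principle gives $\varphi=0$, and $g=0$.

Now consider the compact set of triples $(\beta,e,t)$ with $|e|=1$, $t\ge0$ and $\beta,\beta+te\in\mathcal B$. Each program $z$ defines on it the continuous function
\[
\int_0^1e\cdot\nabla_\beta\Psi_{\beta+ste}(z)\,ds .
\]
At every triple, one of these functions is nonzero. For $t=0$ this has just been proved. For $t>0$ it follows from Propositions \ref{prop:rec} and \ref{prop:scat}(ii). A finite subcover gives \eqref{eq:lip}.

Finally, \eqref{eq:lip} gives $|\hat\beta_n-\beta|\le2C\sum_i|\hat\Psi_n(z_i)-\Psi_\beta(z_i)|$. Each average involves a fixed function, of at most exponential growth, of a block of observations. By Lemma \ref{lem:erg}, the biases and covariances of its terms decay geometrically. So its mean squared error is $O(1/n)$.
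\end{proof}

\appendix
\section{Appendix}
\subsection{Auxiliary Results}
Fix a Euclidean norm $|\cdot|_*$ in which $F$ is a strict contraction. Let $\mathsf K$ be the transition operator of the chain $X(j\tau)$.

\begin{lemma}\label{lem:erg}
The diffusion has a unique invariant law $\mu$. For each $c>0$, with $V(x)=e^{c|x|_*}$, there are $C$ and $\varrho<1$ such that
\[
\Big|\mathsf K^j\psi(x)-\int\psi\,d\mu\Big|\le C\varrho^jV(x)\quad\text{whenever }|\psi|\le V .
\]
For $h=h_\beta$, the map $\beta\mapsto\mu_\beta$ is continuously differentiable in the $V$-weighted total variation norm.
\end{lemma}

\begin{proof}
The vector $X(\tau)$ is the sum of $FX(0)$, a Gaussian vector and a bounded term. So $\mathsf KV\le CV^\alpha$ for some $\alpha<1$. The transition density is positive and continuous, so compact sets are small. The first assertion is then the $V$-uniform ergodic theorem \cite[Chapter 16]{MT}.

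By Girsanov's theorem and the Cauchy--Schwarz inequality, $\mathsf K_\beta$ depends smoothly on $\beta$ as an operator on the functions bounded by a multiple of $V$. Let $Z=\sum_{j\ge0}(\mathsf K_\beta^j-1\otimes\mu_\beta)$. Then $\mu_{\beta'}-\mu_\beta=\mu_{\beta'}(\mathsf K_{\beta'}-\mathsf K_\beta)Z$. For $\beta'$ near $\beta$ this gives $\mu_{\beta'}=\mu_\beta\big(I-(\mathsf K_{\beta'}-\mathsf K_\beta)Z\big)^{-1}$, which is smooth in $\beta'$.
\end{proof}

The next lemma is standard in integral geometry \cite{Shar}.

\begin{lemma}\label{lem:xray}
Let $d\ge2$, and let $U\in\Sch$ be a function and $g\in\Sch$ a vector field. If $J_U(\cdot,\omega)=0$ for a dense set of $\omega$, then $U=0$. If $I_g(\cdot,\omega)=0$ for a dense set of $\omega$, then $g=a\nabla\varphi$ for some $\varphi\in\Sch$.
\end{lemma}

\begin{proof}
By continuity the hypotheses hold for all $\omega\ne0$. Take Fourier transforms in $x\in\omega^\perp$. For $k\perp\omega$ this gives $\hat U(k)=0$ in the first case and $\omega\cdot a^{-1}\hat g(k)=0$ in the second. Every $k$ is orthogonal to some $\omega\ne0$, so $U=0$. In the second case $a^{-1}\hat g(k)$ is parallel to $k$. So $a^{-1}g$ is curl-free and equals $\nabla\varphi$. The gradient decays rapidly and spheres are connected, so $\varphi$ has a single limit at infinity. Subtracting this limit gives $\varphi\in\Sch$.
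\end{proof}

\begin{lemma}\label{lem:bracket}
In the setting of Theorem \ref{th:cons}, the following hold for large $n$.

(i) There are $\delta_0,C>0$ such that, for all $b\in\mathcal K\times\HH$, $\delta\le\delta_0$ and all Borel sets $D$ of observations,
\[
\int_D\sup_{\|\tilde b-b\|_{\mathcal E}\le\delta}q_{\tilde b}\,dy\le2\,\PP_b(D)^{1/2}\exp\big(C\delta^2n(1+\|h\|_\HH)^2\big).
\]

(ii) Fix $b$, $\eta>0$ and a bounded Lipschitz function $\psi$ of $J$ consecutive observations. Let $\bar\psi$ be its stationary mean under the SDE with drift $b$, and let $\bar\psi_n=n^{-1}\sum_{i=0}^{n-J}\psi(Y_{i+1},\dots,Y_{i+J})$. Then, for some $c>0$, the probability that $|\bar\psi_n-\bar\psi|>\eta$ is at most $e^{-cn}$, both under $\PP_b$ and under the SDE.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_n$. For small $\Delta$ we have $\|(I+\Delta A)^i\|\le Ce^{-ci\Delta}$, uniformly on $\mathcal K$. So the Euler chain satisfies
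\begin{equation}\label{eq:zeta}
|X_i-\zeta_i|\le C(1+\|h\|_\HH),
\end{equation}
where $\zeta$ is a centered Gaussian sequence with $\|\operatorname{Cov}(\zeta_i,\zeta_l)\|\le Ce^{-c|i-l|\Delta}$. The same decomposition holds for the SDE.

(i) Define the $\mathcal E$-valued martingale $M$ by $\langle M_t,g\rangle_{\mathcal E}=\int_0^t\sigma^{-1}g(X(\lfloor s\rfloor))\cdot dW(s)$. The likelihood ratio of the Euler chains with drifts $\tilde b$ and $b$ is at most $\exp\langle M_{n\tau},\tilde b-b\rangle_{\mathcal E}$. So the integral in the statement is at most $\E_b[1_De^{\delta\|M_{n\tau}\|_{\mathcal E}}]$.

The scalar quadratic variation of $M$ satisfies $[M]_{n\tau}\le C\Delta\sum_i(1+|X_i|^2)$. The Hessian of $x\mapsto\cosh(\alpha\|x\|_{\mathcal E})$ is at most $\alpha^2\cosh(\alpha\|x\|_{\mathcal E})$ times the identity. Hence $\cosh(\alpha\|M_t\|_{\mathcal E})e^{-\alpha^2[M]_t/2}$ is a supermartingale, a device from \cite{Pinelis}. Taking $\alpha=4\delta$, the Cauchy--Schwarz inequality gives
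\[
\E_be^{2\delta\|M_{n\tau}\|_{\mathcal E}}\le\big(2\,\E_be^{8\delta^2[M]_{n\tau}}\big)^{1/2}.
\]
The covariance matrix of $(\sqrt\Delta\,\zeta_i)_i$ has norm at most $C$ and trace at most $Cn$. Therefore $\E\exp(\alpha\Delta\sum|\zeta_i|^2)\le e^{C\alpha n}$ for small $\alpha>0$. Together with \eqref{eq:zeta} and one more use of Cauchy--Schwarz, this proves (i).

(ii) Assume $|\psi|\le1$. Divide the data into $k=\lfloor n/L\rfloor$ blocks of $L$ observations. Let $V_l$ be $1/L$ times the sum of those terms of $n\bar\psi_n$ which lie entirely in block $l$. Then
\[
\Big|\bar\psi_n-k^{-1}\sum_lV_l\Big|\le J/L+2L/n .
\]
Let $x^{(l)}$ be the state at the start of block $l$. The Gaussian parts of these states have a covariance matrix whose norm is bounded uniformly in $L$ and $\Delta$. By \eqref{eq:zeta} and Chernoff's bound there is a number $K$, independent of $L$ and $\Delta$, such that with probability at least $1-e^{-k}$ at most $\eta k/10$ of the $x^{(l)}$ have norm above $K$.

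By Lemma \ref{lem:erg}, choose $L$ with $J/L\le\eta/10$ and such that, for the SDE, $|\E[V_l\mid x^{(l)}]-\bar\psi|\le\eta/10$ whenever $|x^{(l)}|\le K$. The Euler scheme converges on a fixed time interval, uniformly over starting points in a ball. So for small $\Delta$ the same holds for the Euler chain, with $\eta/5$. Finally, $V_l-\E[V_l\mid x^{(l)}]$ are bounded martingale differences. By Azuma's inequality their average exceeds $\eta/4$ in absolute value with probability at most $2e^{-ck}$. Adding the errors proves (ii).
\end{proof}

\end{document}
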